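# Matching the Risk of an Arbitrary Oracle Estimator in Additive Regression With a Known Error Density

Claude

*Autonomous unpublished manuscript*

Three results are proved on estimating one bounded component of an additive regression under integrated squared error. The errors are independent of the covariates and have a known smooth density with an exponential moment. First, take any estimator that is told the other components and uses a fraction $1-\eta$ of the sample. We show that some estimator based on partial residuals matches its whole risk function within a factor $1+\eta$, up to a remainder determined by the pilot. No linearity or stability of the estimator, and no smoothness of the target, is needed. Second, for normal errors, a uniformly bounded nuisance class, and a known design whose instrument is bounded away from zero and infinity, a remainder of order $1/n$ is attainable if and only if the nuisance class is totally bounded in $L^2$. Third, for unknown designs without near-concurvity we bound the remainder explicitly, allowing rough or numerous nuisance components. These are existence theorems, and no fast algorithm is claimed.

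**Key Words:** Exponential weights; Instrumental variables; Minimax risk; Partial residuals.

## 1. INTRODUCTION

Additive models are attractive because each of their components appears to pose only a one-dimensional problem. Suppose that we have $n$ independent observations from

$$Y=c+m_1(X^{(1)})+\cdots+m_d(X^{(d)})+\varepsilon ,\qquad E\,m_j(X^{(j)})=0. \tag{1.1}$$

Write $X=X^{(1)}$, $Z=(X^{(2)},\ldots,X^{(d)})$, $f=m_1$ and $g=c+m_2+\cdots+m_d$, so that $Y=f(X)+g(Z)+\varepsilon$. Let $p_1$ be the density of $X$. Someone who is told $g$ can form the univariate sample $(X_i,f(X_i)+\varepsilon_i)$. We call any estimator $T$ of $f$ computed from $k$ such pairs an *oracle estimator of size $k$*. Its risk function is

$$R(T;f,p_1)=E\|T-f\|^2,\qquad \|h\|^2=\int h^2p_1 .$$

The basic question is whether a feasible estimator can do as well.

Linton (1997) and Kim, Linton, and Hengartner (1999) showed that it can when $T$ is a local polynomial smoother. They subtracted a pilot estimate of $g$ and smoothed the partial residuals. The latter authors built their pilot from an instrument, under smoothness conditions that grow with $d$. They also suggested that univariate theory could then be used "with impunity."

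Later work has widened the range of $T$. Mammen, Linton, and Nielsen (1999) matched the local linear oracle by smooth backfitting, and Mammen and Yu (2007) treated isotonic least squares. Horowitz, Klemelä, and Mammen (2006) covered a class of smoothers and attained a sharp univariate minimax constant. Gregory, Mammen, and Wahl (2021) extended their approach to sparse models. It applies to smoothers that are Lipschitz in the responses and insensitive to preliminary undersmoothing. Wahl (2014) obtained risk bounds with leading constant one for projection estimators, with rough or numerous nuisance components. General two-stage theory likewise assumes that the second stage is stable, or has a guarantee under a misspecified nuisance (Kennedy 2023; Foster and Syrgkanis 2023). An estimator about which we know only that it works on oracle data is covered by none of these results.

Two general tools come close. One is asymptotic equivalence, which Jirak, Meister, and Rohde (2026) established between a white noise model and additive regression with normal errors, known design, and sufficiently smooth components. Equivalence transfers all procedures, but it rests on approximation in total variation. A bias $h$ in the partial residuals makes them asymptotically singular to the oracle sample once $n\|h\|^2\to\infty$, even if $\|h\|^2$ is far below the risk of interest. The other tool is robust estimation by tests or tempered likelihoods (Birgé 2006; Zhang 2006; Baraud, Birgé, and Sart 2017). This tolerates such a bias, but its bounds are constant multiples of an entropy or prior-mass complexity. They do not reproduce the risk of a given estimator, and the oracle property is a claim about exactly that risk.

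In this article we remove all conditions on $T$. Assume that $f$ is bounded and that the errors are independent of the covariates, with a known density satisfying Condition A1 of the Appendix. For every oracle estimator $T$ of size at most $(1-\eta)n$, we show that there is a feasible estimator $\widehat f$ with

$$E\|\widehat f-f\|^2\le(1+\eta)R(T;f,p_1)+\text{remainder} \tag{1.2}$$

for all $f$ simultaneously. The remainder does not depend on $T$. Thus rates, adaptation properties and leading constants carry over, up to the slack $\eta$, whenever the remainder is negligible. This includes constants whose values are unknown. The estimator $\widehat f$ is generally not $T$ applied to partial residuals.

Section 2 gives the inequality for an arbitrary pilot. Section 3 uses the instrument of Kim et al. (1999) to determine exactly when the remainder can be of order $1/n$, for normal errors and a known design. Section 4 treats unknown designs and minimax risks. Conditions and proofs are collected in the Appendix.

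## 2. A TRANSFER THEOREM FOR PARTIAL RESIDUALS

Given a pilot computed from separate data, the partial residuals are independent copies of

$$(X,\widetilde Y),\qquad \widetilde Y=f(X)+\varepsilon+\Delta , \tag{2.1}$$

where $\Delta$ is the pilot's error. The joint law of $(X,\Delta)$ is unknown and may depend on $f$.

Part of $\Delta$ acts only as a little extra noise and should cost almost nothing. Let $\phi$ be the error density, and let $L_2$ and $L_3$ bound the second and third derivatives of $\log\phi$, so that $L_3=0$ for normal errors. Let $B$ bound $|f|$. We call a variable $\Delta^\circ$ *noise of level $t$* if $(X,\Delta,\Delta^\circ)$ is independent of $\varepsilon$ and

$$E\{\exp(a\Delta^\circ)\mid X\}\le \exp(t^2a^2/2)\qquad\text{for } |a|\le 2BL_2 . \tag{2.2}$$

What remains of the pilot's error is measured by

$$\delta=E(\Delta-\Delta^\circ)^2+L_3^2\,E(\Delta^\circ)^4 . \tag{2.3}$$

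The idea of the proof is as follows. By the minimax theorem it is enough to match the average risk of $T$ under each prior. A Bayes risk is a slope: it is proportional to the information gained from one further, very noisy, observation. The pilot's error may change a posterior drastically. After the likelihood is slightly tempered, however, it changes the expected log marginal likelihood only by a term of order $n\delta$, plus the information in a small fraction of the sample. A slope taken over a stretch of order $\eta n$ observations therefore changes by a term of order $\delta$ and by a factor close to one.

**Theorem 1.** *Suppose that A1 holds. There are constants $c,C>0$, depending only on $\phi$ and $B$, with the following property. Let $0<\eta<1$, and let $T$ be any oracle estimator of size $k\le(1-\eta)n$. Then there is an estimator $S$ with values in $[-B,B]$, computed from $n$ observations from (2.1), such that*

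$$E\|S-f\|^2\le(1+\eta)R(T;f,p_1)+\frac{C}{\eta^{5}}\left(\delta+\frac1n\right) \tag{2.4}$$

*for every $(f,p_1)$ satisfying A2, every $\Delta$, and every noise $\Delta^\circ$ of level $t=c\eta^{3/2}$.*

The oracle is given slightly fewer observations than $S$. This concession cannot be exchanged for a larger multiplicative constant.

**Theorem 2.** *Let $\varepsilon$ be standard normal, $X$ uniform and $B=1$. For every $C<\infty$ and all large $n$, there is an oracle estimator $T$ of size $n$ for which no estimator $S$ computed from $n$ observations from (2.1) satisfies*

$$E\|S-f\|^2\le C\{R(T;f,p_1)+E\Delta^2+n^{-1}\}\qquad\text{for all } f \text{ and } \Delta .$$

### 2.1 REMARKS

1. The choice $\Delta^\circ=0$ gives $\delta=E\Delta^2$. Alternatively, clip $\Delta$ to $[-t,t]$ and center it given $X$. This is noise of level $t$ by Hoeffding's lemma, and it gives
$$\delta\le E\{E(\Delta\mid X)^2\}+E(|\Delta|-t)_+^2+16L_3^2E\Delta^4 . \tag{2.5}$$
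With normal errors, a pilot whose error is below a small constant is charged only for the conditional mean of that error.

2. The conditional mean must be paid for. The pairs $(f,\Delta)=(0,h(X))$ and $(h,0)$ generate the same data, whereas the oracle can separate them when $n\|h\|^2$ is large.

3. One cannot take $S=T$. Let $T$ return $0$ when the average response is below $n^{-1/2}\log n$ in absolute value, and $B$ otherwise. With $k$ proportional to $n$, its risk at $f=0$ is $o(1/n)$. The contamination $\Delta=2n^{-1/2}\log n$ raises that risk to $B^2-o(1)$.

4. Several ingredients of the proof are borrowed. Averaging successive mixtures is as in Yang and Barron (1999), and tempering is as in Zhang (2006). The link between information and squared error is that of Guo, Shamai, and Verdú (2005). Replacing observations one at a time in a log partition function, and using a weak side channel to recover an estimation error, are familiar from Korada and Montanari (2011) and Deshpande, Abbe, and Montanari (2017). What is new is a comparison that is uniform over priors and contaminations and whose error is relative to the risk itself.

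## 3. ORACLE ESTIMATION WITH AN INSTRUMENTAL VARIABLE PILOT

By (2.5), the one feature of $g$ that must be estimated accurately is

$$b(x)=E\{g(Z)\mid X=x\},$$

the bias incurred by regressing $Y$ on $X$ alone. Let $p$ and $p_2$ be the densities of $(X,Z)$ and $Z$. The instrument of Kim et al. (1999) is $w(x,z)=p_1(x)p_2(z)/p(x,z)$. Weighting by $w$ makes $X$ and $Z$ independent. Since $Ef(X)=0$,

$$E\{w(X,Z)\,Y\,h(Z)\}=E\{g(Z)h(Z)\} \tag{3.1}$$

for every bounded $h$. For $h=1/w(x,\cdot)$ the right side equals $b(x)$. Hence, from a pilot sample of size $n_0$,

$$\widehat b(x)=\frac1{n_0}\sum_{i=1}^{n_0}\frac{w(X_i,Z_i)}{w(x,Z_i)}\,Y_i \tag{3.2}$$

is unbiased for $b(x)$, with variance of order $1/n_0$ under A3. No smoothing is involved. Given also a crude estimate $\widehat g$, we use the residuals

$$\widetilde Y=Y-\big[\widehat g(Z)-E\{\widehat g(Z)\mid X\}\big]-\widehat b(X), \tag{3.3}$$

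where $\widehat g$ is held fixed in the conditional expectation.

**Theorem 3.** *Suppose that the errors are normal with known variance $\sigma^2>0$ and independent of the covariates, and that the design satisfies A3. Let $\mathcal G$ be a uniformly bounded class of Borel functions of $Z$, additive or not. The following statements are equivalent.*

*(i) For every $0<\eta<1$ there is a constant $C$ such that, for every $n$ and every oracle estimator $T$ of size at most $(1-\eta)n$, some estimator $\widehat f$ computed from $(X_i,Z_i,Y_i)_{i\le n}$ satisfies*

$$\sup_{g\in\mathcal G}E\|\widehat f-f\|^2\le(1+\eta)R(T;f,p_1)+\frac Cn$$

*for all Borel $f$ with $|f|\le B$ and $Ef(X)=0$.*

*(ii) $\mathcal G$ is totally bounded in $L^2(p_2)$.*

### 3.1 REMARKS

1. For fixed $d$, statement (ii) holds if the uniformly bounded nuisance components are monotone, or share any modulus of continuity. The function $g$ may therefore be estimable only at an arbitrarily slow rate. With a known instrument there is no trade-off between smoothness and dimension.

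2. Total boundedness is the classical condition for uniform learnability under a fixed distribution (Benedek and Itai 1991). In the setting of Theorem 3, a nuisance that can be learned at all is therefore as good as known. The proof shows that when (ii) fails, even an oracle that takes averages over bins cannot be matched.

## 4. ORACLE ESTIMATION WITH AN UNKNOWN DESIGN

When $w$ is unavailable we use a series pilot. Suppose that $m_2,\ldots,m_d$ are Hölder of order $\beta>0$. Let $V_1$ consist of the piecewise polynomials in $x$ of degree $\lceil\beta\rceil-1$ on $J_1$ equal intervals. Let $V_2$ consist of sums of such functions of the other coordinates, with $J$ intervals for each.

On the pilot sample, fit $\widehat m_1+\widehat g\in V_1+V_2$ by least squares, with $\widehat m_1$ centered at its sample mean. On the remaining observations, put $\widetilde Y=Y-\widehat g(Z)$ and apply the estimator of Theorem 1.

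Let $\varrho$ be the sum of the squared canonical correlations between functions of $X$ and additive functions of $Z$. Equivalently, $1+\varrho$ is the squared Hilbert–Schmidt norm of $h\mapsto E\{h(Z)\mid X\}$ on the additive functions, constants included. If $1/w$ exists and is bounded, then $1+\varrho\le\sup(1/w)$ whatever the value of $d$.

**Theorem 4.** *Suppose that (1.1), A1, A2, A4 and A5 hold, and that $J_1+dJ\le n/\log^2n$. Let $0<\eta<1$. For every oracle estimator $T$ of size at most $(1-\eta)n$ there is an estimator $\widehat f$, not depending on the design, such that*

$$E\|\widehat f-f\|^2\le(1+\eta)R(T;f,p_1)+C\epsilon_n^2 ,$$

*where*

$$\epsilon_n^2=\frac{1+\varrho}{n}+\inf_{h\in V_1}\|f-h\|^2+\frac{d}{J^{2\beta}}+\left(\frac{dJ}{n}\right)^2 . \tag{4.1}$$

*For normal errors the last term of (4.1) is omitted. The constant $C$ depends only on $\eta$, $\phi$, $B$ and the constants in A4 and A5.*

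For normal errors this is essentially the remainder that Wahl (2014) obtained for projection estimators. Theorem 4 shows that it suffices for every estimator.

Now let $\Theta$ be any set of pairs $(f,p_1)$ with $|f|\le B$, $\int fp_1=0$, and $p_1$ bounded as in A4. Let $R_n$ be the minimax risk over $\Theta$ of oracle estimators of size $n$. Let $R_n^{\rm add}$ be the minimax risk for $f$ in (1.1), where $d$ may depend on $n$. Here the supremum also runs over the constant $c$, the nuisance components satisfying A5, and the designs satisfying A4 with $\varrho$ at most a given constant.

**Corollary 1.** *Suppose that A1 holds, and that $J_1$ and $J$ can be chosen as in Theorem 4 so that $\epsilon_n^2=o(R_n)$ uniformly over this model. Then $R_n^{\rm add}\ge R_n$, and for every $\epsilon>0$ the set*

$$\{n: R_n^{\rm add}>(1+\epsilon)R_n\}$$

*has logarithmic density zero. If $R_n$ is regularly varying, then $R_n^{\rm add}/R_n\to1$.*

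### 4.1 REMARKS

1. The corollary requires neither the value of $R_n$ nor the form of a minimax estimator. Take, for example, bounded monotone $f$ and uniform $p_1$. Then $R_n$ is of order $n^{-2/3}$, and the second term of (4.1) is $O(1/J_1)$. For normal errors, choose $J_1$ and $dJ$ of order $n/\log^2n$. The corollary then applies for fixed $d$ whenever $\beta>1/3$, and for $\beta=2$ whenever $d\le n^a$ with $a<2/3$. For other errors satisfying A1 and fixed $d$, it applies when $\beta>1/2$, with $J$ of order $n^{1/(\beta+1)}$.

2. For normal errors, the upper bound behind Corollary 1 remains valid if the variance is known only to lie in a compact subinterval of $(0,\infty)$. This is shown at the end of the Appendix.

## 5. CONCLUDING REMARKS

The oracle property has usually been established for one class of smoothers at a time. Under our conditions it is a property of the model: any risk function attainable with knowledge of the nuisance is nearly attainable without it.

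The results have limits. They concern integrated squared error, and say nothing about pointwise distributions or confidence intervals. The error density is known, apart from Remark 2 of Section 4.1. We do not claim that the power $\eta^{-5}$ or the remainder (4.1) is best possible. Finally, our estimator is explicit for a given prior, but the passage to a bound for every $f$ uses the minimax theorem. Whether a fast $T$ always admits a fast $\widehat f$ is left open.

## APPENDIX: REGULARITY CONDITIONS AND PROOFS

The covariates take values in $[0,1]^d$, and $\|\cdot\|$ denotes the $L^2$ norm under their law. The conditions are these.

**A1.** The error is independent of the covariates, has mean zero, and satisfies $Ee^{a|\varepsilon|}<\infty$ for some $a>0$. Its density $\phi$ is known and positive. The function $\ell=\log\phi$ is three times differentiable, with $|\ell''|\le L_2$ and $|\ell'''|\le L_3$, where $L_2\ge1$. Normal and logistic densities are examples.

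**A2.** $X$ has a Lebesgue density $p_1$, and $f$ is a Borel function with $|f|\le B$, where $B>0$ is known.

**A3.** The density $p$ is known, and $p/(p_1p_2)$ is bounded away from zero and infinity where $p_1p_2>0$.

**A4.** For some $\mu\ge1$, each covariate has a density with values in $[\mu^{-1},\mu]$, and for all square integrable $h_1,\ldots,h_d$,

$$\mu^{-1}\sum_j\operatorname{var}h_j(X^{(j)})\le\operatorname{var}\sum_jh_j(X^{(j)})\le\mu\sum_j\operatorname{var}h_j(X^{(j)}).$$

**A5.** The components $m_2,\ldots,m_d$ lie in a Hölder ball of order $\beta>0$ and fixed radius.

### Proof of Theorem 1

In this proof, constants depend only on $\phi$ and $B$. Put $\sigma^2=E\varepsilon^2$ and $\Lambda(e,u)=\ell(e-u)-\ell(e)$. There are $c_0,c_1,C_1>0$ such that, for $|u|\le2B$ and $|a|\le c_1$,

$$Ee^{\Lambda(\varepsilon,u)/2}\le e^{-c_0u^2},\qquad -E\Lambda(\varepsilon,u)\le L_2u^2/2,\qquad Ee^{a\varepsilon}\le e^{C_1a^2}. \tag{A.1}$$

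To see the first bound, write its left side as $1-h^2$. The Cauchy–Schwarz inequality, applied to $u=\int e\{\phi(e-u)-\phi(e)\}de$, gives $u^2\le4h^2(2\sigma^2+4B^2)$. The second bound follows from Taylor's formula and $E\ell'(\varepsilon)=0$. The third follows from the exponential moment and $E\varepsilon=0$.

Let a dot denote differentiation in $e$. Then $|\dot\Lambda|\le L_2|u|$ and $|\ddot\Lambda|\le L_3|u|$. Put $\Delta'=\Delta-\Delta^\circ$ and $\omega=L_2|\Delta'|+L_3(\Delta^\circ)^2/2$, so that $E\omega^2\le2L_2^2\delta$. For every $\lambda>0$,

$$\big|\Lambda(\varepsilon+\Delta,u)-\Lambda(\varepsilon,u)-\Delta^\circ\dot\Lambda(\varepsilon,u)\big|\le|u|\,\omega\le\lambda u^2+\frac{\omega^2}{4\lambda}. \tag{A.2}$$

Let $\gamma\le\eta/4$ be a small constant multiple of $\eta$, and set

$$\kappa=\gamma\min\Big\{\frac1{4C_1+2},\frac{c_1}{2B}\Big\},\quad \kappa'=(1-\gamma)\kappa,\quad \alpha=\gamma^2\kappa,\quad \lambda=c_0\alpha,\quad t^2=\frac{2\lambda}{L_2^2}.$$

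We take $\gamma$ small enough that $t\le1$. If $\gamma n<1$, then (2.4) holds with $S=0$. Otherwise let $s=\lceil\gamma n\rceil$ and $M=n-s$. Then $M\ge k+s$ and $M/s\le1/\gamma$. Clipping cannot increase the risk, so we may assume $|T|\le B$.

A parameter $\vartheta$ consists of $f$, $p_1$, and a conditional law of $(\Delta,\Delta^\circ)$ given $X$ that satisfies (2.2) and has $\delta<\infty$.

**Lemma 1.** *Let $\pi$ be a finitely supported prior on $\vartheta$. Let $r$ and $\bar\delta$ be the $\pi$-averages of $R(T;f,p_1)$ and $\delta$. There is an estimator with values in $[-B,B]$ whose $\pi$-average risk in model (2.1) is at most*

$$(1+C\gamma)r+C\gamma^{-5}(\bar\delta+n^{-1}),$$

*where $C$ does not depend on $\gamma$.*

*Proof.* Draw $\vartheta$ from $\pi$, then the data, and then independent standard normal variables $\zeta_i$. Expectations include the draw of $\vartheta$. Let $\mathcal X=(X_1,\ldots,X_n)$, and let $\pi_{\mathcal X}$ be the posterior law of the regression function given $\mathcal X$ alone. Where this is undefined, use the prior.

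We write $f$ for the true function and $f'$ for a variable of integration. For $M<j\le n$, define the probability measure

$$\pi_j(df')\propto\pi_{\mathcal X}(df')\prod_{i\le M}\phi\{\widetilde Y_i-f'(X_i)\}^{1-\alpha}\prod_{M<i<j}\exp\Big[-\frac\kappa2\{\widetilde Y_i-f'(X_i)\}^2+\sqrt{\kappa'}\,\zeta_if'(X_i)\Big].$$

Let $S_j(x)$ be $\int f'(x)\,\pi_j(df')$, computed with $X_j$ replaced by $x$ in $\mathcal X$. Our estimator is the average of $S_j$ over $j$ and over the $\zeta_i$.

Put $u_i=f'(X_i)-f(X_i)$ and $\bar u_j=\int u_j\,d\pi_j$. The function $S_j$ does not involve observation $j$, so $E\|S_j-f\|^2=E\bar u_j^2$. By convexity, it suffices to bound $s^{-1}\sum_{j>M}E\bar u_j^2$.

Define

$$\begin{aligned}
H_i&=(1-\alpha)\Lambda(\varepsilon_i+\Delta_i,u_i),& H_i^0&=\Lambda(\varepsilon_i,u_i),&& i\le M,\\
H_i&=\kappa u_i(\varepsilon_i+\Delta_i)-\tfrac12\kappa u_i^2+\sqrt{\kappa'}\,u_i\zeta_i,\quad& H_i^0&=\sqrt{\kappa'}\,u_i\zeta_i-\tfrac12\kappa'u_i^2,&& i>M.
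\end{aligned}$$

Then $\pi_j$ is proportional to $\exp(\sum_{i<j}H_i)\,\pi_{\mathcal X}$. The $H_i^0$ are the exact log likelihood ratios of the ideal observations

$$U_i=f(X_i)+\varepsilon_i\quad(i\le M),\qquad U_i=\sqrt{\kappa'}f(X_i)+\zeta_i\quad(i>M).$$

For $j\le n$ and $D\subset\{1,\ldots,n\}$, let

$$\Phi_j=E\log\int\exp\Big(\sum_{i\le j}H_i\Big)d\pi_{\mathcal X},\qquad \Psi(D)=E\log\int\exp\Big(\sum_{i\in D}H_i^0\Big)d\pi_{\mathcal X},$$

and write $\Psi_j=\Psi(\{1,\ldots,j\})$. These quantities are finite, because $|H_i|+|H_i^0|\le C(1+|\varepsilon_i|+|\Delta_i|+|\zeta_i|)$.

**1. Increments in the ideal experiment.** For $i\notin D$, the difference $\Psi(D)-\Psi(D\cup\{i\})$ is the expected Kullback–Leibler divergence from the law of $U_i$ given $(f,X_i)$ to its predictive law given $(\mathcal X,U_D)$. The predictive law minimizes this expectation among all laws depending on $(\mathcal X,U_D)$.

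Suppose that $D$ contains $k$ indices not exceeding $M$. Compute $T$ from those observations, and compare with the law in which $T(X_i)$ replaces $f(X_i)$. Since $E\{T(X_i)-f(X_i)\}^2=r$, (A.1) gives

$$\Psi(D)-\Psi(D\cup\{i\})\le\begin{cases}L_2r/2,&i\le M,\\ \kappa'r/2,&i>M.\end{cases} \tag{A.3}$$

For arbitrary $D$ and $i\le M$, using $0$ in place of $T$ gives the bound $L_2B^2/2$.

**2. The risk is bounded by the decrease of $\Phi$.** For $j>M$, the inequality $u\Delta'\le\gamma u^2/4+\Delta'^2/\gamma$ yields

$$H_j\le H_j^0+\Big\{\kappa u_j(\varepsilon_j+\Delta_j^\circ)-\frac{\gamma\kappa}{4}u_j^2\Big\}+\frac{\kappa}{\gamma}\Delta_j'^2 .$$

Condition on $\vartheta$, $\mathcal X$, $\zeta_j$ and all variables with index below $j$. By (A.1), (2.2) and $(C_1+1/2)\kappa\le\gamma/4$, the exponential of the term in braces has conditional mean at most one. Jensen's inequality therefore gives

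$$\Phi_j-\Phi_{j-1}=E\log\int e^{H_j}d\pi_j\le E\log\int e^{H_j^0}d\pi_j+\kappa\bar\delta/\gamma .$$

The average of $-\log\int e^{H^0_j}d\pi_j$ over $\zeta_j$ is the divergence from $N(0,1)$ to the mixture $\int N(\sqrt{\kappa'}u_j,1)\,d\pi_j$. By Hoeffding's lemma, the log moment generating function of this mixture at $a$ is at most $a\sqrt{\kappa'}\bar u_j+a^2(1+\kappa B^2)/2$. The variational formula for the divergence, applied to linear functions, shows that the divergence is at least $\kappa'\bar u_j^2/\{2(1+\kappa B^2)\}$. Summing over $j$, we obtain

$$\frac{\kappa'}{2(1+\kappa B^2)}\sum_{j>M}E\bar u_j^2\le\Phi_M-\Phi_n+\frac{s\kappa\bar\delta}{\gamma}. \tag{A.4}$$

**3. An upper bound for $\Phi_M$.** Fix $i\le M$. Let $\nu$ be a probability measure on $f'$ that depends only on $\vartheta$, $\mathcal X$ and variables with indices other than $i$. Apply (A.2), and then apply Jensen's inequality to $\Delta_i^\circ$ given $\varepsilon_i$, using (2.2). Since $\lambda+t^2L_2^2/2=2c_0\alpha$,

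$$E\log\int e^{H_i}d\nu\le E\log\int\exp\{(1-\alpha)H_i^0+2c_0\alpha u_i^2\}\,d\nu+\frac{C\bar\delta}{\alpha}.$$

The exponent on the right equals

$$(1-2\alpha)H_i^0+2\alpha\big(\tfrac12H_i^0+c_0u_i^2\big).$$

By Jensen's inequality and (A.1), $E\log\int\exp(\frac12H_i^0+c_0u_i^2)\,d\nu\le0$. Hölder's inequality thus gives

$$E\log\int e^{H_i}d\nu\le(1-2\alpha)E\log\int e^{H_i^0}d\nu+\frac{C\bar\delta}{\alpha}
=E\log\int e^{\xi_iH_i^0}d\nu+\frac{C\bar\delta}{\alpha}, \tag{A.5}$$

where the $\xi_i$ are new independent Bernoulli variables with mean $1-2\alpha$.

Apply (A.5) for $i=1,\ldots,M$ in turn, with $\nu$ proportional to

$$\exp\Big(\sum_{l<i}\xi_lH_l^0+\sum_{i<l\le M}H_l\Big)\pi_{\mathcal X}.$$

This shows that $\Phi_M\le E\Psi(D)+CM\bar\delta/\alpha$, where $D=\{i\le M:\xi_i=1\}$.

Let $N=M-|D|$, and restore the $N$ deleted indices one at a time. If $N\le s$, then $|D|\ge k$, and each restoration lowers $\Psi$ by at most $L_2r/2$. In any case, each lowers it by at most $L_2B^2/2$. We have $\operatorname{var}N\le EN=2\alpha M\le s/2$. On the event $N>s$ it follows that $N\le4(N-EN)^2/s$, and so $E\{N1(N>s)\}\le2$. Hence

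$$\Phi_M\le\Psi_M+C\Big(\alpha Mr+1+\frac{M\bar\delta}{\alpha}\Big). \tag{A.6}$$

**4. A lower bound for $\Phi_n$.** Let $\langle\cdot\rangle$ denote integration over $f'$ under the posterior given $(\mathcal X,U_1,\ldots,U_n)$. By Jensen's inequality,

$$\Phi_n\ge\Psi_n+\sum_{i\le n}E\langle H_i-H_i^0\rangle .$$

Given the ideal data, $f$ and $f'$ are independent and identically distributed. This has two consequences. First, for $i\le M$,

$$E\langle H_i^0\rangle=E\langle\ell(U_i-f'(X_i))\rangle-E\,\ell(U_i-f(X_i))=0 .$$

Second, for every $i$,

$$E\langle u_i^2\rangle=2E\operatorname{var}\{f(X_i)\mid\mathcal X,U_1,\ldots,U_n\}\le2r,$$

because $T$ can be computed from $k$ of the first $M$ observations without using observation $i$.

The variable $\Delta_i^\circ$ has mean zero given $\vartheta$, $\mathcal X$, the errors and the $\zeta$'s, by (2.2). For $i\le M$, (A.2) therefore gives

$$E\langle H_i-H_i^0\rangle\ge-2\lambda r-C\bar\delta/\lambda .$$

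For $i>M$ the posterior does not involve $\varepsilon_i$ either, so

$$E\langle H_i-H_i^0\rangle=E\langle\kappa u_i\Delta_i'-\tfrac12\gamma\kappa u_i^2\rangle\ge-2\gamma\kappa r-\kappa\bar\delta/\gamma .$$

Also $\Psi_n\ge\Psi_M-s\kappa'r/2$ by (A.3). Together these bounds give

$$\Phi_n\ge\Psi_M-\frac{s\kappa'r}{2}-C\Big(\alpha Mr+\frac{M\bar\delta}{\alpha}\Big)-s\kappa\Big(2\gamma r+\frac{\bar\delta}{\gamma}\Big). \tag{A.7}$$

**5. Conclusion.** Substitute (A.6) and (A.7) into (A.4), and note that

$$\frac{\alpha M}{s\kappa}\le\gamma,\qquad \frac{M}{s\kappa\alpha}\le\frac{C}{\gamma^{5}},\qquad \frac1{s\kappa}\le\frac{C}{\gamma^2n}.$$

We obtain $s^{-1}\sum_{j>M}E\bar u_j^2\le(1+C\gamma)r+C\gamma^{-5}(\bar\delta+n^{-1})$. □

To finish the proof of Theorem 1, choose $\gamma$ so that $C\gamma\le\eta$ in Lemma 1. Regard an estimator with values in $[-B,B]$ as a function of the data and of $x$. These functions form a convex, weak-star compact subset of $L^\infty$ for Lebesgue measure.

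Under each $\vartheta$, the data and an independent copy of $X$ have a Lebesgue density $q_\vartheta$. The risk is

$$\int(S-f)^2q_\vartheta=\sup_{h\in L^\infty}\int\{2h(S-f)-h^2\}q_\vartheta ,$$

which is convex and weak-star lower semicontinuous in $S$.

Let $F(S,\pi)$ be the $\pi$-average of the left side of (2.4) minus its right side. The minimax theorem of Fan (1953) states that $\min_S\sup_\pi F=\sup_\pi\min_SF$ when $F$ is convex and lower semicontinuous in $S$ on a compact convex set and concave in $\pi$ on a convex set. Apply it with $\pi$ ranging over the finitely supported priors. By Lemma 1, the right side is at most zero. A minimizer on the left therefore satisfies (2.4) at every $\vartheta$. □

### Proof of Theorem 2

Fix $0<\gamma<\min\{1,1/(2C)\}$. Put $a=n^{-1/4}$ and $Q=\lfloor\exp\{(1-\gamma)na^2/2\}\rfloor$. Let $W_1,\ldots,W_Q$ be distinct Rademacher functions on $[0,1]$, and let $f_l=aW_l$. Let $T$ return the $f_l$ that maximizes $\sum_i\{f(X_i)+\varepsilon_i\}W_l(X_i)$.

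Suppose that $f$ is one of the $f_l$. For the true index, this sum is $N(na,n)$. For any other index, it is centered and sub-Gaussian with variance proxy $n(1+a^2)$. Comparing each sum with $(1-\gamma/4)na$ bounds the probability of error by

$$\exp\Big(-\frac{\gamma^2na^2}{32}\Big)+Q\exp\Big\{-\frac{(1-\gamma/4)^2na^2}{2(1+a^2)}\Big\}=o(n^{-1}).$$

Hence $R(T;f_l,p_1)=o(n^{-1})$ uniformly in $l$.

Now take $\Delta=-\gamma f(X)$, so that $E\Delta^2=\gamma^2a^2$. With $l$ uniformly distributed, the contaminated sample carries information at most $n(1-\gamma)^2a^2/2$ about $l$. By Fano's inequality, every rule misidentifies $l$ with probability at least $\gamma-o(1)$. Since $\|f_l-f_{l'}\|^2=2a^2$ for $l\ne l'$, every $S$ has risk at least $\{\gamma-o(1)\}a^2/2$ at some $f_l$. For large $n$, this exceeds $C(\gamma^2a^2+2/n)$. □

### Proof of Theorem 3

**1. (ii) implies (i).** Reserve $n_0=\lfloor\eta n/2\rfloor$ observations for the pilot. Since $(1-\eta)n\le(1-\eta/2)(n-n_0)$, Theorem 1 applies to the remaining observations with $\eta/2$ in place of $\eta$. Let $t$ be the corresponding noise level. Small values of $n$ are absorbed into $C$.

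Let $g_1,\ldots,g_Q\in\mathcal G$ be an $\epsilon$-net, and let $\widehat g$ be the $g_l$ that minimizes

$$\|g_l\|^2-\frac2{n_0}\sum_{i\le n_0}w(X_i,Z_i)Y_i\,g_l(Z_i).$$

By (3.1), this criterion has mean $\|g_l-g\|^2-\|g\|^2$. Its variance is $O(1/n_0)$, uniformly in $f$ and $g$. Outside an event of probability $O(1/n_0)$, all $Q$ criteria lie within $\epsilon^2$ of their means, and then $\|\widehat g-g\|^2\le3\epsilon^2$.

Condition on such a pilot sample. The residuals (3.3) follow (2.1) with

$$\Delta=\Delta^\circ+(b-\widehat b)(X),\qquad \Delta^\circ=(g-\widehat g)(Z)-E\{(g-\widehat g)(Z)\mid X\}.$$

If $B'$ bounds $\mathcal G$, then $|\Delta^\circ|\le4B'$. Given $X$, the variable $\Delta^\circ$ has mean zero and variance at most $3\epsilon^2\sup(1/w)$. Hence, for $|a|\le2BL_2$,

$$E(e^{a\Delta^\circ}\mid X)\le1+\tfrac32a^2\epsilon^2\,e^{8BB'L_2}\sup(1/w).$$

Thus (2.2) holds for a sufficiently small $\epsilon$ that does not depend on $n$.

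Since $L_3=0$, we have $\delta=\|\widehat b-b\|^2$, whose expectation is $O(1/n_0)$ by (3.1) and (3.2). On the exceptional event the loss is at most $4B^2$. Averaging (2.4) over the pilot sample proves (i).

**2. (i) implies (ii).** Suppose that $\mathcal G$ is not totally bounded. Then it contains a sequence $g_l$ whose pairwise distances are bounded away from zero. Along a subsequence, the laws of $(Z,g_l(Z))$ converge weakly to the law of a pair $(Z,V)$ with $|V|\le B'$.

For each fixed $n$, the $n$-fold products of these laws also converge weakly. It follows that

$$EF\{(Z_i)_{i\le n},(g_l(Z_i))_{i\le n}\}\longrightarrow EF\{(Z_i)_{i\le n},(V_i)_{i\le n}\} \tag{A.8}$$

for every bounded measurable $F(z,v)$ that is Lipschitz in $v$ uniformly in $z$. Indeed, a partition of unity in $v$ approximates $F$ uniformly by finite sums of products $h(z)\psi(v)$ with $\psi$ continuous. Each $h$ can then be approximated in $L^1$ by continuous functions, and the law of $(Z_i)$ does not depend on $l$.

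If $V$ were a function $g_*(Z)$, then (A.8) would give $\|g_l-g_*\|\to0$, which is impossible. So the conditional law of $V$ given $Z$ is nondegenerate with positive probability.

Let $I(z)$ be the Fisher information for location of $V+\varepsilon$ given $Z=z$. The score is $\sigma^{-2}E(\varepsilon\mid V+\varepsilon,Z)$, and therefore

$$\bar I=EI(Z)=\sigma^{-2}-\sigma^{-4}E\operatorname{var}(V\mid V+\varepsilon,Z)<\sigma^{-2}.$$

Suppose that $\widehat f$ satisfies the inequality in (i), and clip it to $[-B,B]$. Its conditional risk given $(Z_i)$ is a bounded Lipschitz function of the values $(g(Z_i))$, because normal laws are Lipschitz in their means in total variation. By (A.8), $\widehat f$ satisfies the same inequality in the model $Y=f(X)+V+\varepsilon$.

Partition $[0,1]$ into $J=\lfloor\sqrt n\rfloor$ intervals $A_l$ of equal $p_1$-probability. Let $\chi_l$ equal $1$ and $-1$ on two equally probable halves of $A_l$, and $0$ elsewhere. Consider $f=\sum_l\theta_l\chi_l$ with $|\theta_l|\le B$.

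Let $T$ estimate $\theta_l$ by the average of $\chi_l(X_i)\{f(X_i)+\varepsilon_i\}$ over the observations in $A_l$, or by zero if there are none. With $k=\lfloor(1-\eta)n\rfloor$, its risk is $\{1+o(1)\}\sigma^2J/k$, uniformly in $\theta$.

In the model with $V$, the Fisher information for $\theta_l$ is $nE\{I(Z)1(X\in A_l)\}$. These informations sum to $n\bar I$. Give the $\theta_l$ independent smooth priors that vanish at $\pm B$ and have Fisher information $C_B<\infty$. The van Trees inequality bounds the Bayes squared error of each coordinate below by the reciprocal of the sum of the two informations (Gill and Levit 1995). By Bessel's and Jensen's inequalities, the Bayes risk of $\widehat f$ is at least

$$\frac1{n\bar I/J+C_B}=\{1+o(1)\}\frac{J}{n\bar I}.$$

Statement (i) would thus imply $1/\bar I\le\sigma^2(1+\eta)/(1-\eta)$ for every $\eta$. This contradicts $\bar I<\sigma^{-2}$. □

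### Proof of Theorem 4

Take $n_0$ and $t$ as in the preceding proof, and let $V=V_1+V_2$. Write $h\in V$ as a constant plus centered univariate terms. A piecewise polynomial $h_j$ on $J$ intervals satisfies $\|h_j\|_\infty^2\le CJ\|h_j\|^2$. The Cauchy–Schwarz inequality and A4 then give

$$\|h\|_\infty^2\le C(J_1+dJ)\|h\|^2\ \text{ on } V,\qquad \|h\|_\infty^2\le CdJ\|h\|^2\ \text{ on } V_2 . \tag{A.9}$$

Let $\|\cdot\|_0$ be the empirical norm of the pilot sample. Let $\mathcal E$ be the event that $\frac12\|h\|^2\le\|h\|_0^2\le\frac32\|h\|^2$ for all $h\in V$. If $\|h\|_\infty^2\le K\|h\|^2$ on $V$, the matrix Chernoff inequality (Tropp 2012, Theorem 1.1) gives

$$\Pr(\mathcal E^c)\le2\dim(V)\exp\{-n_0/(10K)\}.$$

By (A.9) and $J_1+dJ\le n/\log^2n$, this is $O(1/n)$. The loss is bounded, so we may restrict all expectations to $\mathcal E$.

For $h\in V$, let $h_1$ be its component in $x$, centered under $p_1$, and let $\bar h_1$ be the mean of $h_1$ over the pilot sample. Put $Gh=h-h_1+\bar h_1\in V_2$. By A4, $\|h_1\|^2\le\mu\|h\|^2$, and on $\mathcal E$ we have $\bar h_1^2\le\frac32\|h_1\|^2$. Hence $\|Gh\|\le C\|h\|$. If $\Pi$ denotes least squares fitting on $V$, then $\widehat g=G\Pi Y$.

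Let $m=f+g$. Project each component onto its piecewise polynomials, in $L^2$ of its marginal law, to obtain $m^*=f^*+g^*\in V$. By A4 and A5,

$$\|m-m^*\|^2+\|g-g^*\|^2\le C\Big(\inf_{h\in V_1}\|f-h\|^2+dJ^{-2\beta}\Big).$$

The pilot's error is $g-\widehat g=D_1+D_2$, where

$$D_1=-G\Pi\varepsilon,\qquad D_2=g-g^*-\bar f^*-G\Pi(m-m^*).$$

We have $E(\bar f^*)^2\le B^2/n_0$ and $\|\Pi(m-m^*)\|^2\le2\|m-m^*\|_0^2$. Therefore $E\|D_2\|^2$ is bounded by a constant times the first three terms of (4.1).

Given the pilot covariates, the coordinates of $D_1$ in an orthonormal basis of $V_2$ are centered, with covariance matrix at most $C/n_0$ times the identity. By the definition of $\varrho$,

$$E\big\|E\{D_1(Z)\mid X\}\big\|^2\le C(1+\varrho)/n_0 .$$

By (A.9), each $D_1(z)$ is a linear combination of the pilot errors with variance at most $v=CdJ/n_0$. Hence

$$ED_1(Z)^4\le Cv^2,\qquad E(|D_1(Z)|-t)_+^2\le Cv^2/t^2 .$$

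For normal errors, the last expectation is at most $v\exp\{-t^2/(2v)\}$. This is $O(1/n)$, since $v=O(1/\log^2n)$.

Given the pilot sample, obtain $\Delta^\circ$ by clipping $D_1(Z)$ to $[-t,t]$ and centering it given $X$. Inequality (2.5) applied to $D_1$, together with the bound for $D_2$, shows that $E\delta\le C\epsilon_n^2$. For normal errors $L_3=0$, so no term in $v^2$ arises. Averaging (2.4) over the pilot sample completes the proof. □

### Proof of Corollary 1

The model contains the case in which $g=0$ and $Z$ is uniform and independent of $X$. Hence $R_n^{\rm add}\ge R_n$. Theorem 4, applied to a nearly minimax $T$, gives for each fixed $\eta$

$$R_n^{\rm add}\le(1+\eta)R_{\lfloor(1-\eta)n\rfloor}+o(R_n). \tag{A.10}$$

Under regular variation, let $n\to\infty$ and then $\eta\to0$.

In general, put $h(y)=-\log R_{\lfloor e^y\rfloor}$. This function is nondecreasing, and $h(y)\le y+C$ because $nR_n\to\infty$. For $\eta\le1/2$,

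$$\int_1^{y_0}\{h(y)-h(y-2\eta)\}\,dy\le2\eta\{h(y_0)-h(0)\}\le2\eta(y_0+C).$$

For large $n$ and $n\le e^y<n+1$, the integrand is at least $\log(R_{\lfloor(1-\eta)n\rfloor}/R_n)$. The integers for which this logarithm exceeds $\sqrt\eta$ therefore have upper logarithmic density at most $2\sqrt\eta$. If $(1+\eta)e^{\sqrt\eta}<1+\epsilon$, then by (A.10) these integers include all but finitely many $n$ with $R_n^{\rm add}>(1+\epsilon)R_n$. Let $\eta\to0$. □

### Unknown normal variance

The constants in Theorem 1 depend on $\phi$ only through $L_2$ and the constants in (A.1). They can therefore be chosen uniformly over normal laws with variance in a compact subinterval of $(0,\infty)$.

The pilot's residual vector is the sum of two parts. One is the projection of the errors onto a space of dimension $n_0-o(n_0)$, and the other has empirical norm at most $\|m-m^*\|_0$. By Chebyshev's and Markov's inequalities, the mean squared residual is within any fixed tolerance of $\sigma^2$ with probability $1-O(\epsilon_n^2)$. With that probability we can select, from a fixed finite grid, a value $\sigma_0^2\in[\sigma^2-t^2/2,\sigma^2]$.

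Use the estimator of Theorem 1 for variance $\sigma_0^2$ and a nearly minimax $T$. In the proof of Theorem 4, clip at $t/2$, and add the excess $N(0,\sigma^2-\sigma_0^2)$ part of the error to both $\Delta$ and $\Delta^\circ$. Then (2.2) still holds. The oracle minimax risk at $\sigma_0$ is at most that at $\sigma$, since noise can always be added. Hence (A.10) holds without knowledge of $\sigma$. □

## REFERENCES

Baraud, Y., Birgé, L., and Sart, M. (2017), "A New Method for Estimation and Model Selection: ρ-Estimation," *Inventiones Mathematicae*, 207, 425–517.

Benedek, G. M., and Itai, A. (1991), "Learnability With Respect to Fixed Distributions," *Theoretical Computer Science*, 86, 377–389.

Birgé, L. (2006), "Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 273–325.

Deshpande, Y., Abbe, E., and Montanari, A. (2017), "Asymptotic Mutual Information for the Balanced Binary Stochastic Block Model," *Information and Inference*, 6, 125–170.

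Fan, K. (1953), "Minimax Theorems," *Proceedings of the National Academy of Sciences*, 39, 42–47.

Foster, D. J., and Syrgkanis, V. (2023), "Orthogonal Statistical Learning," *The Annals of Statistics*, 51, 879–908.

Gill, R. D., and Levit, B. Y. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

Gregory, K., Mammen, E., and Wahl, M. (2021), "Statistical Inference in Sparse High-Dimensional Additive Models," *The Annals of Statistics*, 49, 1514–1536.

Guo, D., Shamai, S., and Verdú, S. (2005), "Mutual Information and Minimum Mean-Square Error in Gaussian Channels," *IEEE Transactions on Information Theory*, 51, 1261–1282.

Horowitz, J., Klemelä, J., and Mammen, E. (2006), "Optimal Estimation in Additive Regression Models," *Bernoulli*, 12, 271–298.

Jirak, M., Meister, A., and Rohde, A. (2026), "Asymptotic Equivalence for Nonparametric Additive Regression," arXiv:2602.10274.

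Kennedy, E. H. (2023), "Towards Optimal Doubly Robust Estimation of Heterogeneous Causal Effects," *Electronic Journal of Statistics*, 17, 3008–3049.

Kim, W., Linton, O. B., and Hengartner, N. W. (1999), "A Computationally Efficient Oracle Estimator for Additive Nonparametric Regression With Bootstrap Confidence Intervals," *Journal of Computational and Graphical Statistics*, 8, 278–297.

Korada, S. B., and Montanari, A. (2011), "Applications of the Lindeberg Principle in Communications and Statistical Learning," *IEEE Transactions on Information Theory*, 57, 2440–2450.

Linton, O. B. (1997), "Efficient Estimation of Additive Nonparametric Regression Models," *Biometrika*, 84, 469–473.

Mammen, E., Linton, O., and Nielsen, J. (1999), "The Existence and Asymptotic Properties of a Backfitting Projection Algorithm Under Weak Conditions," *The Annals of Statistics*, 27, 1443–1490.

Mammen, E., and Yu, K. (2007), "Additive Isotone Regression," in *Asymptotics: Particles, Processes and Inverse Problems*, IMS Lecture Notes–Monograph Series, 55, pp. 179–195.

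Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Wahl, M. (2014), "A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components," arXiv:1403.1088.

Yang, Y., and Barron, A. (1999), "Information-Theoretic Determination of Minimax Rates of Convergence," *The Annals of Statistics*, 27, 1564–1599.

Zhang, T. (2006), "From ε-Entropy to KL-Entropy: Analysis of Minimum Information Complexity Density Estimation," *The Annals of Statistics*, 34, 2180–2210.
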